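# The Limits of Alignment for Description Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Description logic programs let rules query an ontology. Killen and You recently proposed the bound semantics for these programs, a cheaper approximation of Shen's well-supported semantics. They showed that no answer set is lost when a program meets a syntactic condition called alignment.

We study how far this condition can be relaxed, for $\mathcal{EL}$ ontologies and DL-atoms that add concept literals and positive role assertions. Among conditions that examine one DL literal at a time there is a weakest one, and testing it is ExpTime-complete. Conditions that examine the whole program meet a harder limit. For one fixed rule with a single negated DL-atom, it is undecidable, given the ontology, whether the two semantics agree on all data. Unless NP = coNP, this remains true when the bound semantics is replaced by any intermediate semantics whose consistency problem is in NP. For unary programs without negated DL-atoms, agreement on all data is NExpTime-complete.

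## 1 Introduction

A description logic program (DL program) [7] is a logic program whose rule bodies may consult an ontology. Each consultation is a DL-atom, which adds some assertions to the ontology and then asks a question. For example, $DL[S\oplus p,\ \neg T\ominus p;\ Q](c)$ asserts $S(x)$ wherever $p(x)$ is true, asserts $T(x)$ wherever $p(x)$ is false, and asks whether $Q(c)$ follows. Since $\ominus$ reacts to the absence of an atom, the answer may change in either direction as an interpretation grows.

Shen [13] rules out circular derivations by requiring a rule body to hold throughout a range of interpretations, from the atoms derived so far up to the candidate answer set. The range may be exponentially large, and consistency is $\Sigma_2^P$-complete even when entailment is assumed tractable [1, 8]. Killen and You [8] replace the range by one set of assertions: an intersection for a positive DL-atom and a union for a negated one. Their *bound semantics* brings consistency down to NP but loses some well-supported answer sets. None is lost if the program is *aligned*, meaning that no DL-atom uses a predicate both with $\ominus$ and with another operator.

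Alignment is checked on the rules alone, so it covers any data supplied later. It is sufficient but not necessary. What is the weakest condition that gives the same guarantee, and can it be tested? For arbitrary rules a negative answer would be no surprise, as equivalence of Datalog programs is undecidable [14]. We therefore consider *unary* programs, whose rules have one variable and unary heads, over the tractable logic $\mathcal{EL}$, for which query containment is decidable [5]. Input concepts are names or negated names, and roles are only extended positively.

In this setting, we (1) identify the weakest condition on individual DL literals and show that it is ExpTime-complete, (2) show that agreement on all data is NExpTime-complete for unary programs without negated DL-atoms, (3) prove that it is undecidable for the single rule

$$p(X)\leftarrow \mathit{not}\ DL[R\oplus e,\ B\oplus b,\ S\oplus p,\ \neg T\ominus p;\ Q](c),$$

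with only the ontology varying, and (4) show, assuming NP ≠ coNP, that no improvement of the bound semantics that stays well-supported and in NP avoids this undecidability. The main result is (3). Deleting either input that mentions $p$ makes the rule aligned, and deleting $\mathit{not}$ makes the question decidable.

Section 2 fixes notation. Section 3 motivates and states the results, Section 4 discusses related work and open cases, and Section 5 contains the proofs.

## 2 Preliminaries

$\mathcal{EL}$ concepts are built from $\top$ and concept names using $\sqcap$ and $\exists R$. An *ontology* $\mathcal O$ is a finite set of inclusions between such concepts. A set $\mathcal A$ of assertions *entails* $Q(x)$ if $\mathcal O\cup\mathcal A\models Q(x)$.

A *DL-atom* has the form $\phi=DL[\lambda;Q](t)$, where $Q$ is a concept name, $t$ is a term, and $\lambda$ is a list of inputs. We write the three operators as in [15]. An input is either $R\oplus e$, for a role name $R$ and a binary predicate $e$, or one of $L\oplus p$, $L\odot p$, $L\ominus p$, for a possibly negated concept name $L$ and a unary predicate $p$. A *DL literal* is $\phi$ or $\mathit{not}\ \phi$. These conventions apply to all our theorems.

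Fix a finite set $\mathbf C$ of constants. An *interpretation* $F$ is a set of ground atoms over $\mathbf C$. The set $query_\lambda(F)$ contains

- $R(x,y)$ for each input $R\oplus e$ and $e(x,y)\in F$;
- $L(x)$ for each input $L\oplus p$ and $p(x)\in F$;
- $\neg L(x)$ for each input $L\odot p$ and $p(x)\in F$;
- $\neg L(x)$ for each input $L\ominus p$ and $x\in\mathbf C$ with $p(x)\notin F$.

Double negations cancel. We write $F\models\phi$ if $query_\lambda(F)$ entails $Q(t)$, and $F\models \mathit{not}\ \phi$ otherwise. This can be tested in polynomial time [3], as Killen and You assume.

A *range* $(E,I)$, where $E\subseteq I$, consists of all $F$ with $E\subseteq F\subseteq I$.

**Definition 1** ([13, 8]). For a ground literal $\omega$, write $(E,I)\models_{DL}\omega$ if every $F$ in the range satisfies $\omega$. The *bound* of $\phi$ on the range is the intersection of the sets $query_\lambda(F)$, and the bound of $\mathit{not}\ \phi$ is their union. Write $(E,I)\models_\wedge\phi$ if the bound of $\phi$ entails $Q(t)$, and $(E,I)\models_\wedge \mathit{not}\ \phi$ if the bound of $\mathit{not}\ \phi$ does not. On ordinary literals, $\models_\wedge$ is $\models_{DL}$.

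A *program* is an ontology with a finite set of rules. Each rule has an atom as its head and a set of ordinary and DL literals as its body.

**Definition 2** ([13, 8]). Let $I$ be a model of a ground program. A set $J\subseteq I$ is *closed* if it contains the head of each rule whose body literals all hold on $(J,I)$ under $\models_{DL}$. It is *bound-closed* if the same is true under $\models_\wedge$. The model $I$ is a *well-supported answer set* if it has no proper closed subset, and a *bound answer set* if it has no proper bound-closed subset.

Closed sets are the prefixpoints of the monotone operators in [8], so this restates their least-fixpoint definitions. We use three facts from [8]. The relation $\models_\wedge$ implies $\models_{DL}$. The converse holds if $E=I$ or the DL-atom is aligned. Every bound answer set is well-supported.

Fix a variable $X$ and a constant $c$. A program $\mathcal P$ is *unary* if every atom and DL-atom in its rules has a single argument, which is $X$ or $c$. Binary predicates thus occur only as inputs. A *database* $D$ is a set of facts over some finite $\mathbf C\ni c$, using predicates of $\mathcal P$ that occur in no rule head. The ground program $\mathcal P[D]$ consists of $D$ and all instances of the rules over $\mathbf C$.

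## 3 Exactness

### 3.1 Motivation

Alignment guarantees two properties, one of literals and one of programs.

**Definition 3.** A ground DL literal is *exact* for $\mathcal O$ if $\models_{DL}$ and $\models_\wedge$ agree on it for every range over every finite set of constants containing its argument. A unary program $\mathcal P$ is *exact* if $\mathcal P[D]$ has the same bound and well-supported answer sets for every database $D$.

All our lower bounds use one DL-atom,

$$\psi=DL[R\oplus e,\ B\oplus b,\ S\oplus p,\ \neg T\ominus p;\ Q](c).$$

Let $\mathcal P^+_{\mathcal O}$ consist of $\mathcal O$ and the rule $p(X)\leftarrow\psi$. Let $\mathcal P^-_{\mathcal O}$ consist of $\mathcal O$ and $p(X)\leftarrow \mathit{not}\ \psi$. For a database $D$, put $I_D=D\cup\{p(x)\mid x\in\mathbf C\}$.

**Lemma 1.** Let $\mathcal P$ be either program and $\omega$ its body. Only $D$ and $I_D$ can be answer sets of $\mathcal P[D]$. Under either semantics, $D$ is one iff $D\not\models\omega$. The set $I_D$ is a well-supported answer set iff $(D,I_D)\models_{DL}\omega$, and a bound answer set iff $(D,I_D)\models_\wedge\omega$.

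An interpretation in $(D,I_D)$ amounts to a *colouring*, which gives each constant exactly one of the colours $S$ and $T$. The bound of $\psi$ gives no constant a colour. The bound of $\mathit{not}\ \psi$ gives every constant both.

**Example 1.** For $\mathcal O=\{S\sqcap\exists R.T\sqsubseteq Q\}$, the unaligned literal $\psi$ is exact. Suppose $(E,I)\models_{DL}\psi$. Then $p(c)\in E$. Evaluating $\psi$ on $E$ together with all $p$-atoms of $I$ yields a $y$ with $e(c,y)\in E$ and $p(y)\notin I$. Hence the bound entails $Q(c)$.

**Example 2.** Add $S\sqcap\exists R.S\sqsubseteq Q$. Now $\psi$ is not exact: take $E=\{p(c),e(c,y)\}$ and $I=E\cup\{p(y)\}$. Yet $\mathcal P^+_{\mathcal O}$ is exact, since a colouring that gives $c$ the colour $T$ never yields $Q(c)$. A program can thus be exact although its literal is not.

**Example 3.** Let $\mathcal O=\{\exists R.S\sqcap\exists R.T\sqsubseteq Q\}$. Then $(D,I_D)\models_\wedge \mathit{not}\ \psi$ iff $c$ has no $e$-successor, while $(D,I_D)\models_{DL} \mathit{not}\ \psi$ iff $c$ has *at most one*. The well-supported semantics can therefore test whether two paths end at the same constant, which $\mathcal{EL}$ alone cannot do.

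To exploit Example 3, we encode labelled graphs using only $e$ and $b$. Given labels $\ell_1,\dots,\ell_m$, write $x\xrightarrow{\ell_i}y$ if the data contain an $e$-walk $x=g_0,g_1,\dots,g_{m+1}=y$ with $b(g_i)$. The concept

$$\langle\ell_i\rangle C=(\exists R.)^i\big(B\sqcap(\exists R.)^{m+1-i}C\big)$$

says that some $\ell_i$-successor satisfies $C$. Both notations extend to words of labels by composition.

To *encode* a labelled graph, replace each $\ell_i$-edge by such a walk with fresh inner constants, of which only $g_i$ receives $b$. The labelled steps leaving an original vertex are then exactly its edges. This remains true if some original vertices also receive $b$.

Every axiom we construct has a concept name other than $B,S,T$ on its right side. Entailment for $\psi$ is then forward chaining over the constants, and we speak of *deriving* assertions.

### 3.2 A Literal-Based Characterization

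Exactness of literals is the weakest replacement for alignment that treats each DL literal separately.

**Proposition 1.** If all DL literals of a ground program are exact, its bound and well-supported answer sets coincide. If $\omega$ is not exact, they differ for some ground program whose only DL literal is $\omega$.

The next lemma removes $\models_{DL}$ from the definition. For $\alpha\in I\setminus E$, call $(E\cup\{\alpha\},I)$ and $(E,I\setminus\{\alpha\})$ the *halves* of $(E,I)$ at $\alpha$.

**Lemma 2.** A DL literal $\omega$ fails to be exact iff, for some range and some unary atom $\alpha$, it holds under $\models_\wedge$ on both halves at $\alpha$ but not on the whole range.

A counterexample thus involves only three sets of assertions. We can merge constants that behave alike in them, leaving exponentially many.

**Theorem 1.** Given an $\mathcal{EL}$ ontology and a DL literal, deciding whether the literal is exact is ExpTime-complete. Hardness holds for each of the fixed literals $\psi$ and $\mathit{not}\ \psi$.

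Since P ≠ ExpTime, every polynomial-time sufficient condition, alignment included, misses some exact literals.

### 3.3 Programs without Negated DL-Atoms

Lemma 2 does not extend to programs, because the halves of a relevant range need not arise in any derivation. Positive DL-atoms have another useful property: they survive the merging of constants, even under $\models_{DL}$. This keeps the problem decidable.

**Theorem 2.** Exactness is NExpTime-complete for unary programs over $\mathcal{EL}$ without negated DL-atoms. The upper bound allows negated ordinary atoms. Hardness holds for the programs $\mathcal P^+_{\mathcal O}$.

### 3.4 A Program with One Negated DL-Atom

We now reduce from Post's correspondence problem [10]. An instance is a list of pairs $(u_1,v_1),\dots,(u_k,v_k)$ of nonempty binary words. A solution is a sequence $i_1,\dots,i_n$ with $n\ge1$ and $u_{i_1}\cdots u_{i_n}=v_{i_1}\cdots v_{i_n}$. Solvability is $\Sigma^0_1$-complete.

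We represent a solution by two paths. The first starts at $c$ and has labels $d_{i_1},\dots,d_{i_n}$. The second spells the common word followed by $\#$. Edges labelled $\mathsf{up}$ and $\mathsf{lo}$ lead from the first path to the second and record how much of each concatenation has been read. The following axioms, for $1\le i\le k$, recognize the outline of this structure.

$$B\sqcap\langle\mathsf{up}\,\#\rangle\top\sqcap\langle\mathsf{lo}\rangle\top\sqsubseteq G' \tag{1}$$

$$\langle\mathsf{up}\,u_i\rangle\top\sqcap\langle\mathsf{lo}\,v_i\rangle\top\sqcap\langle d_i\rangle G'\sqsubseteq G,\qquad G\sqsubseteq G' \tag{2}$$

They cannot check that the pieces fit together. The next axioms derive $N$ when they find a defect, usually by seeing different colours at the ends of two paths that should meet. Here $\sigma\ne\sigma'$ range over $\{0,1,\#\}$, and $\ell$ ranges over all labels.

$$B\sqcap\langle\mathsf{up}\rangle S\sqcap\langle\mathsf{lo}\rangle T\sqsubseteq N \tag{3}$$

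$$\langle\mathsf{up}\,u_i\rangle S\sqcap\langle d_i\,\mathsf{up}\rangle T\sqsubseteq N,\qquad \langle\mathsf{lo}\,v_i\rangle S\sqcap\langle d_i\,\mathsf{lo}\rangle T\sqsubseteq N \tag{4}$$

$$\langle\sigma\rangle S\sqcap\langle\sigma\rangle T\sqsubseteq N,\qquad \langle\sigma\rangle\top\sqcap\langle\sigma'\rangle\top\sqsubseteq N \tag{5}$$

$$\langle\ell\rangle N\sqsubseteq N \tag{6}$$

Four more labels let the data carry a list of clauses. The name $W$ records that the colouring satisfies them, with $S$ read as true.

$$\langle\mathsf{end}\rangle\top\sqsubseteq W,\qquad \langle+\rangle S\sqcap\langle\mathsf{next}\rangle W\sqsubseteq W,\qquad \langle-\rangle T\sqcap\langle\mathsf{next}\rangle W\sqsubseteq W \tag{7}$$

$$B\sqcap G\sqcap N\sqsubseteq Q,\qquad B\sqcap G\sqcap\langle\mathsf{next}\rangle W\sqsubseteq Q \tag{8}$$

A colouring reports a defect only if there is one. The bound of $\mathit{not}\ \psi$ carries both colours everywhere, so it reports a defect in every outline. The two semantics can therefore differ only on data that contain a solution.

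**Theorem 3.** Let $\mathcal O$ be the $\mathcal{EL}$ ontology (1)–(8).

(a) If the instance has no solution, then $\mathcal P^-_{\mathcal O}$ is exact.

(b) If it has a solution, there is a polynomial-time map from CNF formulas $\Phi$ to databases $D_\Phi$ such that $\mathcal P^-_{\mathcal O}[D_\Phi]$ has no bound answer set, and has a well-supported answer set iff $\Phi$ is unsatisfiable.

**Corollary 1.** Given an $\mathcal{EL}$ ontology $\mathcal O$, exactness of $\mathcal P^-_{\mathcal O}$ is $\Pi^0_1$-complete. Every recursively enumerable class of exact programs omits infinitely many exact programs of this form. No computable function of $\mathcal O$ bounds the size of the smallest database on which the two semantics differ, when there is one.

Part (b) also shows that a better approximation would not help.

**Corollary 2.** Assume NP ≠ coNP. Let $\mathcal S$ be a semantics that assigns to each ground program some of its well-supported answer sets, including all bound ones, and whose consistency problem is in NP. It is undecidable, given $\mathcal O$, whether $\mathcal S$ and the well-supported semantics agree on $\mathcal P^-_{\mathcal O}[D]$ for all $D$.

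## 4 Discussion

Over $\mathcal{EL}$, alignment can be relaxed to an optimal literal-by-literal condition, at exponential cost. Unary programs without negated DL-atoms also admit an optimal whole-program test. With one unaligned DL-atom under negation, every decidable sufficient condition is incomplete. These statements concern guarantees for all data. For a single ground program, the two semantics can of course be compared by enumeration.

The closest earlier result on DL programs is due to Wang et al. [15], who determine the complexity of deciding whether a DL-atom is monotonic over a given Herbrand base. Our methods owe more to ontology-mediated querying. Containment of instance queries is ExpTime-complete for $\mathcal{EL}$ [5], and emptiness and containment are NExpTime-complete for $\mathcal{ALC}$ [2, 4]. Our upper bounds adapt the canonical structures of types used in [2, 4], and the first two lower bounds follow the pattern of those results. Lemma 2 is a version of the consensus principle for prime implicants [11].

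Path equalities are a classical source of undecidability in description logics [12]. Baader et al. [2] use freely interpreted concept names to test that paths meet when they prove emptiness undecidable for $\mathcal{ALCF}$, which has disjunction and functional roles. In Theorem 3 the ontology has neither. The range of a negated DL-atom supplies both the choice of colours and the functionality.

Our lower bounds use the negated input concept $\neg T$. One may instead use $S'\ominus p$ for a fresh name $S'$ and add the axiom $\neg S'\sqsubseteq T$. This leaves the evaluation of $\psi$ unchanged, but takes the ontology just outside $\mathcal{EL}$. We leave open the case of pure $\mathcal{EL}$ with only names as inputs. We also leave open whether Theorem 2 extends to programs whose negated DL-atoms are all aligned.

## 5 Proofs

**Proof of Lemma 1.** An answer set equals the set of heads of the rules whose bodies it satisfies, so it is $D$ or $I_D$. Every closed or bound-closed set contains $D$. Hence $D$ is an answer set iff it is a model, that is, iff $D\not\models\omega$.

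The set $I_D$ is always a model. Fix either relation. If $\omega$ holds on $(D,I_D)$, it holds on every subrange, so only $I_D$ is closed for that relation. Otherwise $D$ is closed for it. ∎

**Proof of Proposition 1.** If all DL literals are exact, the closed and bound-closed sets coincide. If $\omega$ is not exact, choose a range with $(E,I)\models_{DL}\omega$ and $(E,I)\not\models_\wedge\omega$. Then $E\ne I$. Take the facts $E$ and the rules $\alpha\leftarrow\omega$ for $\alpha\in I\setminus E$. The model $I$ has no proper closed subset, but $E$ is bound-closed. ∎

**Proof of Lemma 2.** If $\omega$ holds on both halves under $\models_\wedge$, it holds on the whole range under $\models_{DL}$. So the stated condition refutes exactness.

Conversely, take a range on which the relations differ, with $I\setminus E$ minimal. This set is nonempty; let $\alpha$ belong to it. Both halves satisfy $\omega$ under $\models_{DL}$, and by minimality under $\models_\wedge$. If $\alpha$ were binary, adding it could only enlarge $query_\lambda(F)$. The bound on the range would then equal the bound on one half, a contradiction. ∎

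Both upper bounds use a standard description of $\mathcal{EL}$ entailment. Let $sub$ contain the subconcepts of $\mathcal O$ and the concept names in the DL-atoms at hand. A *type* is a subset of $sub$ that contains every member of $sub$ implied by its conjunction under $\mathcal O$. The types can be listed in exponential time. A *typing* of an assertion set $\mathcal A$ assigns a type $\tau(x)$ to each constant, subject to two conditions.

- *Concept condition:* $A(x)\in\mathcal A$ implies $A\in\tau(x)$, and $\neg A(x)\in\mathcal A$ implies $A\notin\tau(x)$.
- *Role condition:* if $R(x,y)\in\mathcal A$, $C\in\tau(y)$ and $\exists R.C\in sub$, then $\exists R.C\in\tau(x)$.

**Lemma 3.** $\mathcal A$ entails $Q(x)$ iff every typing has $Q\in\tau(x)$. If $\mathcal A$ is consistent with $\mathcal O$, it has a least typing. If a map $h$ on constants sends $\mathcal A$ into $\mathcal A'$ and $\mathcal A$ entails $Q(x)$, then $\mathcal A'$ entails $Q(h(x))$.

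**Proof.** Every model of $\mathcal O\cup\mathcal A$ induces a typing. Conversely, let $\tau$ be a typing. By the canonical model property of $\mathcal{EL}$ [3], each $\tau(x)$ is exactly the set of members of $sub$ true at the root of some tree-shaped model of $\mathcal O$. Take the disjoint union of these models and add the asserted edges between their roots. By the role condition and induction on concepts, no element gains a member of $sub$. The result is a model that induces $\tau$.

The other claims follow because typings are closed under pointwise intersection and can be pulled back along $h$. ∎

**Proof of Theorem 1.** *Upper bound.* Consider a counterexample as in Lemma 2, with query $Q(c)$ and $\alpha=q(x_0)$. The *status* of a constant $x$ records, for each unary input predicate, whether its atom at $x$ lies in $E$, in $I\setminus E$, or outside $I$. A bound's concept assertions about $x$ depend only on this status. Passing to a half changes only the status of $x_0$. All three bounds take their role assertions from the same binary atoms.

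Call a bound *silent* if it does not entail $Q(c)$. For positive $\omega$, only the bound on the whole range is silent. For negated $\omega$, exactly the bounds on the halves are silent. For each silent bound, fix a typing that omits $Q$ at $c$. The *profile* of a constant consists of its status and its one or two types. The *frame* records $q$, whether $x_0=c$, and the profiles of $c$ and $x_0$.

From the frame alone, build a new range. Its constants are $c$, $x_0$, and one constant for each profile whose types meet the concept condition for its status. Each constant has the status given by its profile. An atom $e(x,y)$ is true throughout the range if the corresponding types of $x$ and $y$ meet the role condition for all inputs $R\oplus e$. Otherwise it is false throughout.

The new range is again a counterexample at $\alpha$. The profiles provide typings, so the silent bounds stay silent. The map that fixes $c$ and $x_0$ and sends every other constant to its profile sends each old bound into the new one. By Lemma 3, the other bounds still entail $Q(c)$.

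It therefore suffices to build this range for every possible frame and test the condition of Lemma 2 directly. There are exponentially many frames, and each test takes exponential time.

*Lower bound.* It is ExpTime-complete to decide whether a nondeterministic bottom-up tree automaton accepts every term over its signature [6]. For each symbol $f$ of rank $r$, use labels $f_0,\dots,f_r$ and write

$$f[C_1,\dots,C_r]=\langle f_0\rangle\top\sqcap\langle f_1\rangle C_1\sqcap\dots\sqcap\langle f_r\rangle C_r.$$

Take the axioms $f[G,\dots,G]\sqsubseteq G$ for each symbol, $f[A_{q_1},\dots,A_{q_r}]\sqsubseteq A_q$ for each transition $f(q_1,\dots,q_r)\to q$, and $A_q\sqsubseteq Q$ for each final state. For $\psi$, add $G\sqcap S\sqsubseteq Q$ and $G\sqcap T\sqsubseteq Q$. For $\mathit{not}\ \psi$, add $G\sqcap S\sqcap T\sqsubseteq Q$ instead.

Say that $f(t_1,\dots,t_r)$ is *readable* at $x$ if $x$ has an $f_0$-successor and each $t_j$ is readable at some $f_j$-successor of $x$. By induction, $G(x)$ is derived iff some term is readable at $x$, and $A_q(x)$ is derived iff some readable term can reach state $q$.

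If every term is accepted, the added axioms are redundant. Then $\psi$ behaves like the aligned DL-atom without its last two inputs, so the literal is exact.

If a term $t$ is rejected, encode its syntax tree with root $c$ and an $f_0$-loop at each $f$-node. Only $t$ is readable at $c$. Let $E$ be this encoding and $I=E\cup\{p(c)\}$. For $\psi$, either colour at $c$ derives $Q(c)$, but the bound does not. For $\mathit{not}\ \psi$, neither colour alone derives it, but the bound does. ∎

**Proof of Theorem 2.** *Upper bound.* The program is not exact iff it has a *counterexample* $(D,E,I)$, where $I$ is a well-supported answer set of $\mathcal P[D]$ and $E\subsetneq I$ is bound-closed.

Given a counterexample, associate two assertion sets with each input list $\lambda$. Set $(\lambda,1)$ is $query_\lambda(I)$, and set $(\lambda,2)$ is the intersection of $query_\lambda(F)$ over $(E,I)$. Let $K$ index those consistent with $\mathcal O$, and take their least typings. The *profile* of $x$ consists of its types and the sets $E_x,I_x$ of unary predicates true of $x$ in $E$ and $I$. The *frame* consists of $K$ and the profile of $c$.

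For any frame, call a profile $x$ *legal* if it meets three requirements.

1. $E_x\subseteq I_x$, and the two differ only in head predicates.
2. Each type meets the concept condition for the assertions determined by $E_x$ and $I_x$.
3. Every rule holds in two readings, with $X$ given this profile and $c$ given that of the frame. Heads and positive atoms are read in the $I$-sets in reading 1, and in the $E$-sets in reading 2. Negated atoms are always read in the $I$-sets. In reading $j$, the DL-atom $DL[\lambda;Q](t)$ is true iff $(\lambda,j)\notin K$ or $Q$ belongs to the $(\lambda,j)$-type of $t$.

By Lemma 3, all profiles in a counterexample are legal. We may thus discard frames in which the profile of $c$ is illegal.

Let $\Pi_0$ consist of $c$ and one constant for each legal profile. For $c\in\Pi\subseteq\Pi_0$, let $E_\Pi$ and $I_\Pi$ contain the unary atoms prescribed by the profiles. Add to both every $e(x,y)$ over $\Pi$ that meets the role condition for all $(\lambda,j)\in K$ and all $R\oplus e$ in $\lambda$. Let $D_\Pi$ be their common restriction to non-head predicates.

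The profiles provide typings, so every entailed DL-atom is read as true in requirement 3. Since DL-atoms occur only positively, $I_\Pi$ is a model of $\mathcal P[D_\Pi]$ and $E_\Pi$ is bound-closed.

Call $\Pi$ *live* if it contains $c$ and some $x$ with $E_x\ne I_x$. A *refutation* of the frame is a sequence $\Pi_0\supsetneq\dots\supsetneq\Pi_r$ in which only $\Pi_r$ is not live, together with closed sets $J_i\subseteq I_{\Pi_i}$ for $i<r$. We require $\Pi_{i+1}$ to consist of those $x\in\Pi_i$ whose unary atoms in $I_{\Pi_i}$ all lie in $J_i$. We claim that $\mathcal P$ is exact iff every frame has a refutation.

Suppose $\mathcal P$ is exact. If $\Pi_i$ is live, then $I_{\Pi_i}$ is not a bound answer set, so it is not well-supported. It has a proper closed subset $J_i$. This subset contains all facts and hence omits a unary atom. Thus the sequence shrinks until it is no longer live.

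Conversely, suppose the frame of a counterexample $(D,E,I)$ has a refutation. Let $h$ fix $c$ and send every other constant to its profile. Its image is live and lies in $\Pi_0$. Assume that the image lies in $\Pi_i$, where $i<r$. Then $h$ maps $I$ into $I_{\Pi_i}$ and facts to facts. For $F\subseteq I_{\Pi_i}$, put

$$F'=\{\alpha\in I\mid h(\alpha)\in F\}.$$

For every unary atom $\alpha$, we have $\alpha\in F'$ iff $h(\alpha)\in F$. Hence $h$ sends $query_\lambda(F')$ into $query_\lambda(F)$. By Lemma 3, if $F'$ satisfies the body of a ground rule, then $F$ satisfies the body of its image.

Now $F'$ lies in $(J_i',I)$ whenever $F$ lies in $(J_i,I_{\Pi_i})$. So if a body holds throughout $(J_i',I)$, the image of its head lies in $J_i$, and the head lies in $J_i'$. Thus $J_i'$ is closed and equals $I$. The image of $h$ therefore lies in $\Pi_{i+1}$. By induction $\Pi_r$ is live, a contradiction.

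There are exponentially many frames, and each refutation has exponential size. To certify that $J_i$ is closed, guess for each ground rule with head outside $J_i$ an interpretation in $(J_i,I_{\Pi_i})$ that falsifies its body. Exactness is therefore in NExpTime.

*Lower bound.* We reduce from succinct 3-satisfiability, which is NExpTime-complete [9]. The variables are indexed by $\{0,1\}^n$. For each sign pattern $s\in\{+,-\}^3$, a circuit $K_s$ of NAND gates with $3n$ inputs accepts the triples of variables that form a clause with those signs. The Cook–Levin formula of an exponential-time computation has such a description.

Use labels $0,1,2,3$ and $(i,v)$ for $1\le i\le n$ and $v\in\{0,1\}$. Write $C_{j,i,v}=\langle j\rangle\langle(i,v)\rangle\top$ and $A=A_1\sqcap\dots\sqcap A_n$. Put $L_+=T$ and $L_-=S$. The axioms are:

- $C_{j,i,v}\sqsubseteq H_g^v$, when gate $g$ reads bit $i$ of argument $j\in\{1,2,3\}$;
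- $H_{g_1}^v\sqcap H_{g_2}^w\sqsubseteq H_g^{1-vw}$, when gate $g$ has inputs $g_1,g_2$;
- $\langle(i,v)\rangle\top\sqsubseteq A_i$;
- the *conflict axioms* $C_{j,i,0}\sqcap C_{j,i,1}\sqsubseteq N$;
- the *clause axioms* $H_g^1\sqcap\langle1\rangle(A\sqcap L_{s_1})\sqcap\langle2\rangle(A\sqcap L_{s_2})\sqcap\langle3\rangle(A\sqcap L_{s_3})\sqsubseteq N$, where $g$ is the output of $K_s$;
- $\langle0\rangle N\sqsubseteq Q$.

Suppose the formula is unsatisfiable. Take a vertex for each variable $a$, with loops labelled $(i,a_i)$. Take a vertex for each clause, with a $0$-edge from $c$ and a $j$-edge to its $j$th variable. On the encoding of this graph, every colouring falsifies a clause and derives $Q(c)$. The bound of $\psi$ has no colours and there are no conflicts, so it does not derive $Q(c)$. By Lemma 1, the program is not exact.

Suppose an assignment $\nu$ satisfies the formula, and let $D$ be any database with $(D,I_D)\not\models_\wedge\psi$. No conflict axiom applies at a $0$-successor of $c$. Say that $x$ has *address* $a$ if, for every $i$, it has an $(i,a_i)$-successor and no $(i,1-a_i)$-successor. Colour $x$ with $S$ if it has an address that $\nu$ makes true, and with $T$ otherwise.

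If this colouring derived $Q(c)$, a clause axiom would apply at some $0$-successor $z$ of $c$. Its three witnesses satisfy $A$. Since $z$ has no conflict, they have addresses, and the input gates at $z$ receive exactly the bits of these addresses. So $K_s$ accepts the triple, and the colours show that $\nu$ falsifies this clause. This is impossible. Hence $(D,I_D)\not\models_{DL}\psi$, and the program is exact by Lemma 1. ∎

**Proof of Theorem 3.** (a) Suppose the program is not exact. By Lemma 1, there is a database on which the bound of $\mathit{not}\ \psi$ derives $Q(c)$ but no colouring does. By (8), the bound yields $B(c)$ and $G(c)$. These do not depend on colours, so no colouring derives $N(c)$.

By (6), no colouring makes any of (3)–(5) applicable at a constant reachable from $c$ by labelled steps. Any two distinct constants can be coloured $S$ and $T$ respectively. Hence every reachable $x$ has the following properties.

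- (i) If $b(x)$ holds, $x\xrightarrow{\mathsf{up}}y$ and $x\xrightarrow{\mathsf{lo}}y'$, then $y=y'$.
- (ii) If $x\xrightarrow{\mathsf{up}\,u_i}y$ and $x\xrightarrow{d_i\,\mathsf{up}}y'$, then $y=y'$. The same holds with $\mathsf{lo}$ and $v_i$.
- (iii) If $x\xrightarrow{\sigma}y$ and $x\xrightarrow{\sigma'}y'$ with $\sigma,\sigma'\in\{0,1,\#\}$, then $\sigma=\sigma'$ and $y=y'$.

Unfolding the derivation of $G(c)$ through (1) and (2) gives a path

$$c=x_0\xrightarrow{d_{i_1}}x_1\cdots\xrightarrow{d_{i_n}}x_n,\qquad n\ge1,$$

with $b(x_0)$ and $b(x_n)$. It also gives steps $x_j\xrightarrow{\mathsf{up}}y_j$ and $x_j\xrightarrow{\mathsf{lo}}y'_j$. For $1\le j\le n$, a path labelled $u_{i_j}$ starts at $y_{j-1}$, and one labelled $v_{i_j}$ starts at $y'_{j-1}$. Moreover, $y_n$ has a $\#$-successor.

By (ii), these paths end at $y_j$ and $y'_j$. By (i), $y_0=y'_0$ and $y_n=y'_n$. So both $u_{i_1}\cdots u_{i_n}\#$ and $v_{i_1}\cdots v_{i_n}\#$ label paths from $y_0$. By (iii), one of these words is a prefix of the other. Each contains $\#$ only at its end, so they are equal. The instance has a solution.

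(b) Fix a solution $i_1,\dots,i_n$ with common word $w$. Take a path $c=x_0,\dots,x_n$ labelled $d_{i_1},\dots,d_{i_n}$, and a disjoint path $z_0,\dots,z_{|w|+1}$ spelling $w\#$. For $0\le j\le n$, add the edges

$$x_j\xrightarrow{\mathsf{up}}z_{|u_{i_1}\cdots u_{i_j}|},\qquad x_j\xrightarrow{\mathsf{lo}}z_{|v_{i_1}\cdots v_{i_j}|}.$$

Given $\Phi$, first add a positive unit clause on a fresh variable. This preserves satisfiability and makes the all-false assignment fail. Add a $\mathsf{next}$-path from $c$ through one new vertex per clause to a final new vertex with an $\mathsf{end}$-loop. Add a vertex for each variable, and join each clause to its variables by edges labelled with their signs. Let $D_\Phi$ be the encoding of this graph, together with $b(x_0)$ and $b(x_n)$.

Consider any colouring and any original vertex. In (3), (4) and the first axiom of (5), the two paths end at the same vertex whenever both exist. That vertex has only one colour. The second axiom of (5) never applies at an original vertex. Labelled steps from original vertices reach only original vertices, so $N(c)$ is not derived.

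The assertions $B(c)$ and $G(c)$ always hold. By (7) and (8), a colouring therefore derives $Q(c)$ iff it satisfies $\Phi$. Now apply Lemma 1. The set $D_\Phi$ corresponds to the all-false colouring, so it satisfies $\mathit{not}\ \psi$ and is not an answer set. The set $I_{D_\Phi}$ is a well-supported answer set iff $\Phi$ is unsatisfiable. It is never a bound answer set, because the bound derives $N(c)$ by (3) and then $Q(c)$ by (8). ∎

**Proof of Corollary 1.** Failure of exactness is recursively enumerable, since we can try all databases. By Theorem 3, solvability of Post's problem reduces to it. So exactness is $\Pi^0_1$-complete and not recursively enumerable. An enumerable class omitting only finitely many exact programs of this form would make it enumerable. A computable bound on database size would make it decidable. ∎

**Proof of Corollary 2.** Take $\mathcal O$ from Theorem 3. If the instance has no solution, the bound and well-supported semantics agree on all databases, and $\mathcal S$ lies between them. If it has a solution, agreement on all $D_\Phi$ would put unsatisfiability in NP. Thus $\mathcal S$ agrees with the well-supported semantics on all databases iff the instance has no solution. ∎
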